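# SPARSE APPROXIMATE EIGENBASES AND LOW-RANK APPROXIMANTS OF MESH MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvectors of a sparse matrix are usually dense, and so are the factors of its truncated SVD. We show that a small error in 2-norm removes this density for matrices that couple neighboring points of a two- or three-dimensional grid of $n$ points, with boundedly many unknowns per point. Every Hermitian matrix $M$ of this kind is within $\delta\|M\|$ of $U\Lambda U^*$, where $\Lambda$ is diagonal and $U$ is exactly unitary, with $O(n)$ nonzero entries in two dimensions and $n\log^{O(1)}n$ in three. In exact arithmetic, a Schur-type elimination computes $U$ within the same bounds. The constants are polynomial in $1/\delta$, and no spectral gap or periodicity is assumed. For a general matrix $H$ with the same pattern, one such basis gives sparse factors of approximants of every rank $d$, with error at most $\sigma_{d+1}(H)+\delta\|H\|$. In each dimension $D\ge2$, the fraction of columns of $U$ whose support has diameter above $t$ is at most of order $t^{-2}\log^{O(1)}t$. A complex example shows that the exponent 2 is optimal.

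**Key words.** matrix approximation, sparse factors, almost commuting matrices, nested dissection.

**AMS subject classifications.** 65F15, 65F50, 15A60, 47A58.

## 1. Introduction

Given a sparse matrix $H$, a rank $d$ and a tolerance $\delta$, we look for an approximant $\hat H=U_dY$ such that

$$
\begin{array}{ll}
(a)&\|H-\hat H\|\le\sigma_{d+1}(H)+\delta\|H\|,\\
(b)&U_d\text{ has }d\text{ orthonormal columns},\\
(c)&U_d\text{ and }Y\text{ have about as few nonzero entries as }H.
\end{array}\tag{1}
$$

The truncated SVD satisfies (a) and (b) with $\delta=0$. For a matrix of order $n$, however, its factors hold about $nd$ numbers, which is quadratic when $d$ is a fraction of $n$.

Van der Veen [1] showed that accepting a tolerance $\varepsilon$ makes many column spaces admissible, and that one of them can be found by elimination. If

$$
HH^*-\varepsilon^2I=BB^*-AA^*,\qquad[A\;\;B]\text{ invertible},\tag{2}
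$$

then the range of $B$ carries an approximant of minimal rank with error at most $\varepsilon$. We ask how much this freedom is worth when $H$ comes from a mesh.

In two and three dimensions it is enough to solve (1), for all $d$ at once. We construct an approximate eigendecomposition $\|M-U\Lambda U^*\|\le\delta\|M\|$ of any Hermitian mesh matrix $M$, and apply it to $M=HH^*$. For a grid of $n$ points in dimension $D$, the bounds are as follows, up to factors polynomial in $1/\delta$.

| | nonzero entries of $U$ | operations (exact arithmetic) |
|---|---|---|
| $D=2$ | $n$ | $n$ |
| $D=3$ | $n\log^{O(1)}n$ | $n\log^{O(1)}n$ |
| $D\ge4$ | $n^{2-3/D}\log^{O(1)}n$ | $n^{3-6/D}\log^{O(1)}n$ |

The obvious constructions fail. Deleting the couplings between boxes changes $M$ by an amount comparable to $\|M\|$, however large the boxes are. Overlapping windows give a small error, but produce more vectors than the dimension of the space. In fact, no construction in which all vectors have bounded diameter can work: section 5 gives a matrix for which a fraction $ct^{-2}$ of the columns must have diameter above $t$. Our basis attains this rate up to logarithms.

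The construction has two stages. Nested, almost invariant subspaces first reduce $M$ to blocks that live on thin sheets. These blocks are dense, but their off-diagonal ranks are those of a problem of dimension $D-1$. An elimination of the type (2) then turns their approximate spectral projectors into exact projectors with sparse bases.

*Connections.* Low-rank approximants with sparse factors were studied in [2], and sparse approximate diagonalizations were computed by greedy methods in [4]. These methods do not bound the sparsity needed for a given 2-norm error. Column selection keeps one factor sparse, but its worst-case 2-norm error grows with the dimension [3]. Uniform exponential decay of spectral projectors requires a gap [5]. Localized bases of invariant subspaces, known in physics as Wannier functions, are discussed in [6]. For periodic operators with a gap and $D\le3$, they exist with all moments of order below two, whereas a finite second moment can be ruled out by a Chern number [7]; see also [8]. Our exponent 2 is a counterpart of that threshold for approximate eigenbases of arbitrary mesh matrices.

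For banded matrices, the existence of localized approximate eigenbases is essentially Lin's theorem on almost commuting matrices [9], in the form used by Davidson [10] and Hastings [11]. The optimal rate is due to Kachkovskiy and Safarov [12], and the real case to Loring and Sørensen [14]. The existence of the projector in proposition 3.3 is therefore known. We need a particular construction of it, which adapts the polar decomposition argument of Friis and Rørdam [13].

Combining nested dissection [15] with rank structure on the separators is familiar from direct solvers [16]. Rational approximation was used to compress spectral projectors in [17]. To our knowledge, near-linear bounds for approximate eigenbases of general mesh matrices are new for $D=2$ and $D=3$.

*Structure of the paper.* Section 2 develops elimination on trees. Section 3 states the main theorem and reduces $M$ to blocks. Section 4 computes the basis and completes the proof. Section 5 proves the lower bound, and the appendix proves proposition 3.3.

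*Notation.* The norm is the 2-norm, $[K,L]=KL-LK$, and $|K|=(K^*K)^{1/2}$. We put $\operatorname{Re}K=(K+K^*)/2$ and $\operatorname{Im}K=(K-K^*)/2i$. All projectors are orthogonal, and $1_F$ is the coordinate projector of an index set $F$. Distances in $\mathbb Z^D$ are taken in the maximum norm. The letter $C$ denotes constants that may change from line to line. They depend only on $D$ and on the number $q$ of unknowns per grid point.

## 2. Matrices on trees

A *cluster tree* has an index set as its root, and each cluster that is not a leaf is the disjoint union of at most $2^D$ children. Each cluster $F$ has a weight $\rho(F)\ge1$, which is at least the weight of any of its children.

A *description of size $\kappa$* of a subspace $\mathcal V$ consists of the following data:

- for each cluster $F$ except the root, a state vector $s_F$ of at most $\kappa\rho(F)$ unknowns;
- for each leaf $F$, homogeneous linear equations in $s_F$ and $x_F$, the restriction of $x$ to $F$;
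- for each other cluster, homogeneous linear equations in its state and the states of its children.

A vector $x$ belongs to $\mathcal V$ exactly when the states can be chosen to satisfy all equations. We take $\kappa$ to be at least the size of a leaf. These are realizations on a tree in the sense of [18]. A matrix is described by describing its graph $\{(x,Kx)\}$, with every index doubled.

Sums, products, inverses and ranges are described by joining the given equations and eliminating the intermediate variables at the leaves. The sizes add. The cost is

$$
O\Big(\sum_F(\kappa\rho(F))^3\Big),\tag{3}
$$

and we call any computation of this cost a *tree operation*. Every matrix is stored together with its adjoint; all constructions below provide both.

A matrix $K$ with a description of size $\kappa$ satisfies

$$
\operatorname{rank}[1_F,K]\le2\kappa\rho(F).\tag{4}
$$

Indeed, choose the states as linear functions of $x$. If $s_F=0$, the parts of $(x,Kx)$ inside and outside $F$ belong to the graph separately, so that $[1_F,K]x=0$.

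Let $\mathcal V_F$ be the space of vectors supported in $F$ that satisfy the equations of $F$ and its descendants with $s_F=0$. It contains $\mathcal V_c$ for each child $c$, and at the root it equals $\mathcal V$.

**LEMMA 2.1.** *Let $\mathcal V$ have a description of size $\kappa$. Let $J$ be real and diagonal, with the form $x^*Jy$ nondegenerate on every $\mathcal V_F$. One tree operation gives a $J$-orthogonal basis of $\mathcal V$, normalized by $x^*Jx=\pm1$, with the following properties.*

*(a) Each basis vector is owned by one cluster, and $F$ owns at most $C\kappa\rho(F)$ vectors. The vectors owned by $F$ and its descendants form a basis of $\mathcal V_F$.*

*(b) There are matrices $G_F$, supported in $F$ and with at most $\kappa\rho(F)$ columns, such that the columns of $G_F$ and the vectors owned by $F$ are known combinations of the columns of the matrices $G_c$ of its children. At a leaf they are known explicitly.*

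*Proof.* Let $\mathcal B_F$ be the space of pairs $(x_F,s_F)$ allowed by the equations of $F$ and its descendants. Let $\mathcal G_F$ consist of the pairs in $\mathcal B_F$ whose first component is $J$-orthogonal to $\mathcal V_F$. By nondegeneracy,

$$
\mathcal B_F=(\mathcal V_F\times0)\oplus\mathcal G_F ,
$$

and an element of $\mathcal G_F$ is determined by its state. Hence $\dim\mathcal G_F\le\kappa\rho(F)$. Let $G_F$ hold the first components of a basis of $\mathcal G_F$. We pass to the parent only the states of this basis and the Gram matrix $G_F^*JG_F$.

At $F$, choose an element of each $\mathcal G_c$ and impose the equations of $F$. This gives all pairs in $\mathcal B_F$ that are $J$-orthogonal to the spaces $\mathcal V_c$. Those with $s_F=0$ form the $J$-orthogonal complement of $\bigoplus_c\mathcal V_c$ in $\mathcal V_F$, on which the form is nondegenerate. Diagonalizing their Gram matrix by congruence gives the vectors owned by $F$. Subtracting the components along these vectors from the other pairs gives $\mathcal G_F$. At a leaf we do the same, starting from the coordinate vectors. All matrices involved have order $O(\kappa\rho(F))$. □

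By (b), a vector is recovered from its coefficients by a downward recursion, whose states are coordinates with respect to $G_F$. So the span of any subset of the basis has a description of size $\kappa$. Writing out one vector owned by $F$ costs

$$
O\Big(\sum_{F'\subseteq F}(\kappa\rho(F'))^2\Big).\tag{5}
$$

If $J=I$, the coefficients of $x$ are obtained by an upward recursion with states $G_F^*x$. Hence the projector $Q$ onto $\mathcal V$ has a description of size $2\kappa$. Moreover,

$$
0\le\operatorname{tr}(1_FQ)-\dim\mathcal V_F\le\kappa\rho(F),\tag{6}
$$

because the restriction to $F$ of a vector in $\mathcal V\ominus\mathcal V_F$ lies in the range of $G_F$.

The next lemma is the factorization (2), carried out on the tree.

**LEMMA 2.2.** *Let $K$ have a description of size $\kappa$.*

*(a) For all but finitely many $\varepsilon>0$, one tree operation counts the singular values of $K$ above $\varepsilon$.*

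*(b) If $\|K-P\|\le\xi$ for a projector $P$, with $0<\xi<1/4$, then $O(1)$ tree operations give a projector $P'$ with a description of size $2\kappa$ and $\|P'-P\|\le3\xi$.*

*Proof.* Apply lemma 2.1 to the graph of $K^*$ with the form $\|K^*x\|^2-\varepsilon^2\|x\|^2$. On each of the finitely many spaces $\mathcal V_F$, this form is degenerate for only finitely many $\varepsilon$. By the law of inertia, the number of positive basis vectors is the count in (a).

For (b), take $\xi<\varepsilon<2\xi$, so that the count is $\operatorname{rank}P$. Let $\mathcal N$ be spanned by the $x$-components of the negative basis vectors, and let $I-P'$ be the projector onto $\mathcal N$. For a unit vector $x\in\mathcal N$ we have $\|Px\|\le\|K^*x\|+\xi\le3\xi$. Since $P$ and $P'$ have equal rank, $\|P-P'\|=\|P(I-P')\|\le3\xi$. □

We call (b) *rounding*. Whenever the lemma is used, $\varepsilon$ is drawn at random from an interval, so that breakdown has probability zero.

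**LEMMA 2.3.** *Let $Q_1,Q_2$ be projectors of equal rank with descriptions of size $\kappa$, and suppose that $|\operatorname{tr}1_F(Q_1-Q_2)|\le\kappa\rho(F)$ for all $F$. Then $O(1)$ tree operations give a matrix $V$ with $V^*V=Q_1$, $VV^*=Q_2$ and a description of size $4\kappa$.*

*Proof.* Compute orthonormal bases of both ranges by lemma 2.1. Going up the tree, pair as many vectors of the first basis with vectors of the second as possible within each subtree. By (6), at most $2\kappa\rho(F)$ vectors in the subtree of $F$ remain unpaired. Let $V$ map each vector of the first basis to its partner. It is described by the upward recursion for the first basis, the transport of each coefficient along the tree to the owner of its partner, and the downward recursion for the second basis. Only coefficients of unpaired vectors cross the edge above $F$. □

## 3. Approximation theory

### 3.1. Main result

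Fix $D\ge2$ and $q\ge1$, and put $n=N^D$ with $N\ge2$. In a *mesh matrix*, each row and column has a position in $\{1,\dots,N\}^D$, with at most $q$ rows and $q$ columns at each position. An entry vanishes unless the positions of its row and column are at distance at most 1. For a Hermitian mesh matrix, row $i$ and column $i$ have the same position.

Positions may be empty, and wider stencils are covered by merging positions. Thus the definition includes finite difference matrices and finite element matrices on quasi-uniform meshes, with arbitrary coefficients. The *diameter* of a vector is the diameter of the set of positions of its nonzero entries.

**THEOREM 3.1.** *Let $M$ be a Hermitian mesh matrix and $0<\delta\le1/2$. There are a unitary $U$ and a real diagonal $\Lambda$ such that*

$$
\|M-U\Lambda U^*\|\le\delta\|M\|
$$

*and the following hold.*

*(a) $U$ has at most $C\delta^{-C}n$ nonzero entries if $D=2$, and at most $C\delta^{-C}n^{2-3/D}\log^Cn$ if $D\ge3$.*

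*(b) For every $t\ge3$, at most $C\delta^{-C}n\,t^{-2}\log^Ct$ columns of $U$ have diameter above $t$.*

*(c) With probability one, $U$ and $\Lambda$ are computed in $C\delta^{-C}n$ operations if $D=2$, and in $C\delta^{-C}n^{3-6/D}\log^Cn$ if $D\ge3$. The operations are exact arithmetic, comparisons, square roots and draws of uniform random numbers.*

*If $M$ is real, $U$ can be taken real.*

**COROLLARY 3.2.** *Let $H$ be a mesh matrix and $0<\delta\le1/2$. There is a unitary $U$, computable within the bound (c), such that $U$ and $U^*H$ satisfy the bound (a) and, for every $d$, the first $d$ columns $U_d$ satisfy*

$$
\|H-U_d(U_d^*H)\|^2\le\sigma_{d+1}(H)^2+\delta^2\|H\|^2 .
$$

*Proof.* After positions are merged in groups of $2^D$, the matrix $HH^*$ is a mesh matrix. Apply theorem 3.1 with tolerance $\delta^2/2$, and order the entries $\lambda_j$ of $\Lambda$ decreasingly. (Rounding them to multiples of $\delta^2\|H\|^2/4$, within the same total tolerance, allows sorting in linear time.) The squared error is at most $\lambda_{d+1}+\delta^2\|H\|^2/2$. By Weyl's inequality, $\lambda_{d+1}\le\sigma_{d+1}^2+\delta^2\|H\|^2/2$. Finally, each row of $H$ has at most $3^Dq$ nonzero entries, which gives the bound for $U^*H$. □

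The largest entry of $M$ determines $\|M\|$ up to a factor $C$. We may therefore scale so that $\|M\|\le1$ and prove an absolute error bound $C/w$, where $w=\lceil C/\delta\rceil\ge4$.

### 3.2. Almost invariant subspaces

Fix two real, piecewise polynomial $C^2$ functions $f$ and $g$. The function $f$ is odd and equals 1 on $[\frac12,\infty)$. The function $g$ equals 1 on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For Hermitian matrices $A,X$ and a number $0<\eta<1/4$, consider the following construction.

1. Split the real line at points within $\eta$ of the odd integers. Let $E_j$ be the spectral projector of $A$ for the interval containing $2j$, and put
$$
A_0=\sum_j2jE_j,\qquad A'=A-A_0,\qquad X'=\sum_jE_jXE_j,\qquad T=A'+iX'.
$$
2. Choose a unitary $\Phi$ that commutes with all $E_j$ and satisfies $\|T-\Phi|T|\,\|\le2\eta$.
3. Put $S=\operatorname{sgn}(\operatorname{Re}\Phi-\tau_1)$ and $A_1=A_0+S$.
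4. Put
$$
\tilde X=f\big(\operatorname{Im}(\Phi\max(|T|,\tfrac12))\big),\qquad Y=f(X)-f(X')+\tilde X .
$$
Let $Y'$ be the block diagonal part of $Y$ with respect to the eigenspaces of $A_1$.
5. Put
$$
R=\operatorname{sgn}(Y'-\tau_2),\qquad Z=f(X)+g(X)(R-f(X))g(X),\qquad P=\tfrac12(I+f(Z)).
$$

Here $\tau_1,\tau_2\in[-\eta,\eta]$ are any numbers for which the arguments of sgn are invertible.

**PROPOSITION 3.3.** *There are absolute constants $\eta>0$ and $C$ with the following property. If $\|X\|\le1$ and $\|[A,X]\|\le\eta$, then every run of the construction gives a projector $P$ with $\|[A,P]\|\le C$, which is zero on $\ker(X+I)$ and the identity on $\ker(X-I)$.*

*Proof.* See the appendix. □

### 3.3. Nested cuts

An interval of level 0 consists of two *end pieces* of $w$ integers each. An interval of level $k\ge1$ consists of an end piece of $w$ integers, two intervals of level $k-1$, and another end piece. Its length is $w(2^{k+2}-2)$. Cover $\{1,\dots,N\}$ by one interval of the least possible level $k_0$. Then $2^{k_0}\le N$.

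A *cube of level $k$* is a product of $D$ intervals of level $k$. There are $2^{D(k_0-k)}$ of them, and each has $2^D$ children if $k\ge1$. The *depth* of an index in a cube $\Omega$ is the distance from its position to the complement of $\Omega$. The *collar* $\Gamma_\Omega$ consists of the indices of depth $1,\dots,w$. The collars of all cubes partition the index set. Let $\Delta_\Omega$ be the union of the collars of $\Omega$ and of its children.

A *cut* for $\Omega$ is a projector $P_\Omega$ that is zero on the coordinates of depth at most 1, is the identity on those of depth at least $w$, and satisfies $\|[M,P_\Omega]\|\le C/w$. For the top cube we set $P_\Omega=I$ instead.

Cuts exist by proposition 3.3. Let $M_\Gamma$ be the principal submatrix of $M$ on the collar. Let $X$ be diagonal, increasing linearly from $-1$ at depth 1 to $1$ at depth $w$. Since $M_\Gamma$ is block tridiagonal with respect to depth, $\|[M_\Gamma,X]\|\le8/w$. We apply the proposition to

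$$
A=(\eta w/8)M_\Gamma\tag{7}
$$

and extend $P$ by zero outside $\Omega$ and by the identity on its children. A nonzero entry of $M$ outside $M_\Gamma$ joins two indices of depth at most 1, or two of depth at least $w$. Such entries commute with $P_\Omega$. Hence, for this or any other cut, $[M,P_\Omega]=[M_\Gamma,P_\Omega]$ is supported on $\Gamma_\Omega\times\Gamma_\Omega$.

**LEMMA 3.4.** *For any choice of cuts, put $Q_\Omega=P_\Omega-\sum_cP_c$, where $c$ runs over the children of $\Omega$. These are mutually orthogonal projectors with sum $I$, the projector $Q_\Omega$ is supported on $\Delta_\Omega$, and*

$$
\Big\|M-\sum_\Omega Q_\Omega MQ_\Omega\Big\|\le C/w .
$$

*Proof.* A cut $P_\Omega$ splits the coordinate space of $\Gamma_\Omega$ into two orthogonal parts. Its range there belongs to $Q_\Omega$, and its kernel belongs to $Q_{\Omega^+}$, where $\Omega^+$ is the parent. This proves the first assertions.

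The matrix $R_\Omega=P_\Omega M(I-P_\Omega)$ is supported on $\Gamma_\Omega\times\Gamma_\Omega$, so it equals $Q_\Omega MQ_{\Omega^+}$. Of two distinct cubes, one, say $\Omega$, does not contain the other, say $\Omega'$. Then $Q_\Omega MQ_{\Omega'}=Q_\Omega R_\Omega Q_{\Omega'}$, which vanishes unless $\Omega'=\Omega^+$. The error is therefore $\sum_\Omega(R_\Omega+R_\Omega^*)$. Its terms have disjoint supports and norm at most $C/w$. □

In particular, the errors of different levels do not add up. It remains to find cuts for which the blocks $Q_\Omega MQ_\Omega$ have sparse approximate eigenbases.

## 4. Computation of U

Fix a cube $\Omega$ of level $k$. Call a quantity *moderate* if it is at most $C((k+1)w)^C$. The size of $\Delta_\Omega$ is a moderate multiple of $2^{k(D-1)}$.

### 4.1. Cluster trees

The *label* of an integer is the number of midpoints of level 0 intervals to its left. Positions and indices are labeled coordinatewise. We use three properties.

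- Labels of coupled indices differ by at most 1 in each coordinate.
- Within an interval of level $k$, at most $2(k+1)w$ integers share a label.
- The labels in such an interval range from $a$ to $a+2^k$, for a multiple $a$ of $2^k$. If $k\ge1$, its end pieces and those of its two children have the labels $a$, $a+2^{k-1}$ or $a+2^k$.

Call these three values *special*. Every index in $\Delta_\Omega$ has a special label in at least one coordinate.

The cluster tree of $\Omega$ has root $\Delta_\Omega$. Its other clusters are the nonempty sets of indices in $\Delta_\Omega$ whose labels lie in a dyadic cube of $\mathbb Z^D$ of side $\ell=2^k,\dots,2,1$. We give such a cluster weight $\rho=\ell^{D-2}$, and count the root as having side $2^{k+1}$. Leaves have moderate size. The number of clusters of side $\ell$ is at most

$$
C(2^k/\ell)^{D-1}.\tag{8}
$$

The dyadic cubes do not depend on $\Omega$. A matrix on the collar of a child, described on the child's tree, can thus be described on the tree of $\Omega$ at $C$ times the size: the states of the top clusters are passed up to the new root.

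**LEMMA 4.1.** *The principal submatrices of $M$ on $\Delta_\Omega$ and on $\Gamma_\Omega$ have descriptions of moderate size.*

*Proof.* Let $s_F$ list the entries $x_i$ for which $i$ is coupled across the boundary of $F$, and let the equations copy these entries along the tree. We must show that their number is a moderate multiple of $\ell^{D-2}$. This is clear for $k\le1$.

For $k\ge2$, take coupled indices inside and outside $F$. In some coordinate their labels are consecutive and lie on opposite sides of a face of the dyadic cube. Special values are not consecutive, so one of the two labels is not special in this coordinate. It must be special in another one. Hence both labels are restricted to boundedly many values in two different coordinates, which leaves $C\ell^{D-2}$ possibilities. Each label belongs to moderately many indices. □

### 4.2. Matrix functions

Let $\mu=C(2^kw)^D$ bound the orders and norms of all matrices below, and also the number $2/\eta$. Then $\log\mu$ is moderate. We say that $K$ is *known to precision $c$* if we have a description of moderate size of a matrix within $\mu^{-c}$ of $K$.

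**LEMMA 4.2.** *For each fixed $c$ there is a fixed $c'$ with the following property. If the inputs are known to precision $c'$, then moderately many tree operations make each of these known to precision $c$:*

*(a) a product, an adjoint, or a sum of $O(w)$ terms;*

*(b) $\operatorname{sgn}(K-\tau)$ for Hermitian $K$, where the algorithm chooses $\tau$ outside the spectrum, in any given subinterval of $[-\mu,\mu]$ of length at least $1/\mu$;*

*(c) $h(K)$, for Hermitian $K$ and a fixed continuous piecewise polynomial $h$.*

*Proof.* Part (a) is immediate. For the others we use a construction in the style of Newman [19]. For an even integer $b$, put

$$
p(x)=\prod_{j=0}^b(x+2^{-j})^b,\qquad r(x)=\frac{p(x)-p(-x)}{p(x)+p(-x)} .
$$

On $[2^{-b},1]$ we have $0\le p(-x)/p(x)\le3^{-b}$. Hence $|r(x)-\operatorname{sgn}x|\le2\cdot3^{-b}$ for $2^{-b}\le|x|\le1$, and $xr(x)$ is within $2^{1-b}$ of $|x|$ on $[-1,1]$. With $b=O(\log\mu)$, the degree of $r$ is moderate.

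Let $K'$ be the described approximation, which we may take Hermitian. For (b), lemma 2.2(a), applied to a positive definite shift of $K'$, counts its eigenvalues in an interval. Split the given interval at a random point of its middle third, and keep the part with fewer eigenvalues. After $1+\lfloor\log_2\mu\rfloor$ steps no eigenvalue remains. The midpoint $\tau$ is then at distance at least $\mu^{-4}$ from the spectrum. A rescaled $r$ approximates $\operatorname{sgn}(K'-\tau)$ to the required precision.

For (c), write $h(x)=p_0(x)+\sum_ip_i(x)|x-b_i|$ with polynomials $p_i$, and approximate each absolute value.

Finally, a Lipschitz function acts on Hermitian matrices with the same Lipschitz constant in Frobenius norm. In both cases, passing from $K'$ to $K$ thus changes the result by at most a fixed power of $\mu$ times $\|K-K'\|$. □

The computations below have bounded depth in these operations and in rounding. All precisions can therefore be fixed in advance, working backwards from the last step.

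### 4.3. Computing the cuts

**PROPOSITION 4.3.** *Moderately many tree operations give a cut $P_\Omega$ whose restriction to $\Gamma_\Omega$ has a description of moderate size. It is real if $M$ is real.*

*Proof.* We follow the construction of section 3.2 with the matrix (7). Only $O(w)$ of the $E_j$ are nonzero, and each is a combination of two sign functions. The eigenprojectors of $A_1$ are

$$
\tfrac12E_j(I+S)+\tfrac12E_{j+1}(I-S).
$$

The matrix $|T|$ is a diagonal block of $|\mathcal T|$, where $\mathcal T=\left[\begin{smallmatrix}0&T\\T^*&0\end{smallmatrix}\right]$. So lemma 4.2 covers every step except step 2. That step needs care because $T$ may have arbitrarily small singular values.

Choose $\tau\in[\eta/2,\eta]$ by lemma 4.2(b), and let $\Phi_0$ be the upper right block of $\operatorname{sgn}(\mathcal T-\tau)$. This is the part of the polar factor of $T$ that belongs to singular values above $\tau$. It commutes with the $E_j$. For each $j$, put

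$$
\Psi=E_j\Phi_0,\qquad Q_1=E_j-\Psi^*\Psi,\qquad Q_2=E_j-\Psi\Psi^* .
$$

The projectors $Q_1,Q_2$ have equal rank, and

$$
\operatorname{tr}1_F(Q_1-Q_2)=\operatorname{tr}(\Psi^*[1_F,\Psi]).
$$

Suppose that these matrices are known within $\xi=\mu^{-c}$, with $c\ge2$. By (4), the trace is at most a moderate multiple of $\rho(F)$ in absolute value. This remains true after $Q_1,Q_2$ are rounded. Lemma 2.3 gives a partial isometry $V$ between the rounded projectors, with a description of moderate size.

The matrix $Q_2VQ_1$ is within $O(\xi)$ of $V$. As a map from the range of $Q_1$ to that of $Q_2$, it has all singular values within $O(\xi)$ of 1. Its polar factor $V_j$ is therefore a partial isometry between these two ranges, within $O(\xi)$ of $V$. Now

$$
\Phi=\Phi_0+\sum_jV_j
$$

is unitary, commutes with the $E_j$, and satisfies $\|T-\Phi|T|\,\|\le2\tau$. It is known within $O(w\xi)$, which completes step 2.

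We have thus followed a valid run of the construction, and know its result $P$ to precision 2. Round the restriction of $P$ to the depths $2,\dots,w-1$, keeping the values zero and identity elsewhere. This changes $[M,P]$ by at most $6\mu^{-2}$, so the result is a cut.

If $M$ is real, then $T$ and $\Psi$ are complex symmetric, and $Q_2$ is the conjugate of $Q_1$. Use conjugate roundings and bases, and pair each vector with its conjugate. Then $V$, $V_j$, $\Phi$ and $\Phi\max(|T|,\frac12)$ are complex symmetric. Hence $S$, $Y$ and $P$ are real. Before the last rounding, take the entrywise real part of the approximation to $P$. Splitting the states into real and imaginary parts gives it a real description. □

### 4.4. Diagonalizing the blocks

With these cuts, $Q=Q_\Omega$ has a description of moderate size on the tree of $\Omega$. So does the matrix $K=QMQ+3(I-Q)$ on $\Delta_\Omega$. By lemma 4.2(b), choose

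$$
-2<\lambda_0<\lambda_1<\dots<\lambda_m<2,\qquad\lambda_0<-1,\quad\lambda_m>1,
$$

with $m=O(w)$ and successive differences $O(1/w)$. Let $E_j$ now denote the spectral projector of $K$ for $(\lambda_{j-1},\lambda_j)$. Then

$$
\sum_jE_j=Q,\qquad\Big\|QMQ-\sum_j\lambda_jE_j\Big\|\le C/w .
$$

Round each $E_j$ to a projector $E_j'$ within $\xi=\mu^{-4}$. To restore mutual orthogonality, let $\Pi_j$ be the projector onto the range of

$$
L_j=Q(E_1'+\dots+E_j')Q,
$$

and put $\Pi_0=0$. The matrix $L_j$ is within $m\xi$ of the projector $E_1+\dots+E_j$, and its rank is no larger. So the ranks agree, the nonzero eigenvalues of $L_j$ are within $m\xi$ of 1, and

$$
\|\Pi_j-(E_1+\dots+E_j)\|\le2m\xi .
$$

The $L_j$ are positive semidefinite and increasing. Hence the $\Pi_j$ increase, and $\Pi_m=Q$.

The differences $\Pi_j-\Pi_{j-1}$ are therefore mutually orthogonal projectors with sum $Q$ and descriptions of moderate size, and

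$$
\Big\|QMQ-\sum_j\lambda_j(\Pi_j-\Pi_{j-1})\Big\|\le C/w .\tag{9}
$$

For each of their ranges, take the orthonormal basis of lemma 2.1 and give its vectors the eigenvalue $\lambda_j$. Collecting these vectors over all cubes defines $U$ and $\Lambda$. All steps are real if $M$ and the cuts are real.

### 4.5. Sparsity and complexity

*Proof of theorem 3.1.* By lemma 3.4, $U$ is unitary. The errors (9) act on mutually orthogonal subspaces, so $\|M-U\Lambda U^*\|\le C/w$. Write $\kappa_k$ for a moderate quantity at level $k$, which may grow from one occurrence to the next.

(a) In a cube of level $k$, an index belongs to $k+2$ clusters. Each owns at most $\kappa_k2^{k(D-2)}$ columns. Multiplying by the size of $\Delta_\Omega$ gives at most $\kappa_k2^{k(2D-3)}$ nonzero entries. The total is at most

$$
Cw^C2^{Dk_0}\sum_{k\le k_0}(k+1)^C2^{k(D-3)} .
$$

Since $2^{Dk_0}\le n$, this proves (a).

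(b) By (8), the clusters of side $\ell$ in one cube own at most $\kappa_k2^{k(D-1)}/\ell$ columns. These have diameter at most $2(k+1)w\ell$. Summing over dyadic $\ell$, the cube contributes at most $\kappa_k2^{k(D-1)}/t$ columns of diameter above $t$. It contributes none unless $2^{k+2}w>t$. The total is at most

$$
\frac nt\sum_{k:\,2^{k+2}w>t}\kappa_k2^{-k}\le Cw^Cn\,t^{-2}\log^Ct .
$$

(c) Each cube needs moderately many tree operations. By (3) and (8), these cost

$$
\kappa_k\max\big(2^{k(D-1)},\,2^{3k(D-2)}\big).
$$

By (5) and (8), writing out its columns costs

$$
\kappa_k2^{k(D-2)}\max\big(2^{k(D-1)},\,2^{2k(D-2)}\big).
$$

Both expressions equal $\kappa_k2^k$ for $D=2$ and $\kappa_k2^{3k(D-2)}$ for $D\ge3$. Multiplying by $2^{D(k_0-k)}$ and summing over $k$ proves (c). □

## 5. A lower bound

Put $x\wedge y=x_1y_2-x_2y_1$. The Harper matrix $M_\alpha$ has one index at each position, and its entry at $(x,y)$ is $e^{\pi i\alpha\,x\wedge y}$ if $x-y\in\{\pm e_1,\pm e_2\}$, and zero otherwise. It is a Hermitian mesh matrix of norm at most 4.

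**THEOREM 5.1.** *There are absolute constants $\delta_0,c>0$ with the following property. Let $D\ge2$ and $t\ge1$, and let $N$ be sufficiently large. If $U$ is unitary, $\Lambda$ is real diagonal and $\|M_{1/3}-U\Lambda U^*\|\le\delta_0$, then at least $cn/t^2$ columns of $U$ have diameter above $t$.*

The idea is that of Středa's formula [20]: the number of eigenvalues above a gap changes with the magnetic field $\alpha$, whereas a localized eigenbasis would keep it constant.

*Proof.* We use the following standard facts about the Harper operator on $\mathbb Z^2$; see [21]. Its spectrum depends continuously on $\alpha$. If $\alpha$ is rational with denominator $b$, Bloch decomposition gives $b$ bands of equal weight. Since boundary conditions are perturbations of rank $O(n/N)$, the number of eigenvalues of $M_\alpha$ above a point outside these bands is $\nu n/b+o(n)$, with $\nu$ an integer. For $\alpha=1/3$ the spectrum is $\{\lambda:|\lambda^3-6\lambda|\le4\}$, and one of the three bands lies above the gap $(\sqrt3-1,2)$.

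Take $\alpha=p/(3p-1)$ with $p$ large, and put $\beta=\alpha-\frac13=1/(9p-3)$. The point $1.4$ is still outside the bands. Every multiple of $1/(3p-1)$ differs from $1/3$ by at least $\beta$. So the number $n_+$ of eigenvalues of $M_\alpha$ above $1.4$ satisfies

$$
|n_+-n/3|\ge\beta n-o(n).\tag{10}
$$

For a matrix $K$ whose rows and columns have positions, obtain $K^\sharp$ by multiplying each entry at positions $(x,y)$ by $e^{\pi i\beta\,x\wedge y}$. This operation preserves adjoints, fixes diagonal matrices, and sends $M_{1/3}$ to $M_\alpha$. If $K$ and $L$ only couple positions at distance at most $r$, where $r\ge1$ and $\beta r^2\le1$, then

$$
\|K^\sharp\|\le C\|K\|,\qquad\|K^\sharp L^\sharp-(KL)^\sharp\|\le C\beta r^2\|K\|\|L\|,\tag{11}
$$

with an absolute constant $C$.

To see this, tile the first two coordinates by squares of side $\lceil2r\rceil$. The matrices in (11) have at most nine block diagonals, so it suffices to bound one block. In these two coordinates, all positions that affect the block are within $Cr$ of some point $z$. Write

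$$
x\wedge y=(x-z)\wedge(y-z)+x\wedge z-y\wedge z .
$$

The last two terms give a diagonal unitary similarity. Entrywise multiplication by the first term is a difference of two diagonal scalings, and has norm at most $Cr^2$. Expanding the exponential gives (11).

Now suppose that $m$ columns of $U$ have diameter above $t$. Let $U_s$ consist of the others, and let $\Lambda_s$ be the corresponding part of $\Lambda$. Give each column of $U_s$ a position in its support, and put $V=U_s^\sharp$. By (11),

$$
\|V^*V-I\|\le C\beta t^2,\qquad\|V^*M_\alpha V-\Lambda_s\|\le C(\delta_0+\beta t^2).
$$

Choose $\delta_0<0.1$, and $p$ of order $t^2$, so that both bounds are below $0.01$.

By Weyl's inequality, $\Lambda$ has at least $n/3-o(n)$ entries above $1.8$ and at least $2n/3-o(n)$ entries below 1. The matrix $M_\alpha-1.4I$ is positive definite on the span of the columns of $V$ of the first kind, and negative definite on the span of those of the second kind. Hence $|n_+-n/3|\le m+o(n)$. Together with (10), this gives $m\ge\beta n/2$ for large $N$. □

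## 6. Conclusions

For mesh matrices in two and three dimensions, a fixed 2-norm tolerance permits a complete orthonormal approximate eigenbasis of near-linear size, computable in near-linear time in exact arithmetic. The same construction gives near-optimal approximants of all ranks with sparse factors. Some basis vectors must be long, and for complex matrices we have determined the worst-case proportion of them up to logarithms.

The result is a complexity theorem and not yet a practical method. The exponents of $1/\delta$ and $\log n$ have not been optimized, the constant $\eta$ comes from a limiting argument, and we have not analyzed rounding errors. The error is relative to $\|M\|$, so eigenvalues much smaller than $\delta\|M\|$ are not resolved.

Theorem 5.1 bounds diameters and not the number of nonzero entries. Near-linear sparsity thus remains possible for $D\ge4$. Its example is complex, and we do not know whether real mesh matrices in two and three dimensions always have approximate eigenbases of bounded diameter.

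## A. Appendix: Proof of proposition 3.3

If $h$ is a $C^2$ function whose derivative has compact support and $K$ is Hermitian, then

$$
\|[A,h(K)]\|\le C_h\|[A,K]\|.\tag{12}
$$

This follows from the Fourier integral of $h'$ and the inequality $\|[A,e^{isK}]\|\le|s|\,\|[A,K]\|$.

The matrix $S$ commutes with $A_0$, so $A_1$ has integer eigenvalues, and $\|A-A_1\|=\|A'-S\|\le3$. Since $R$ commutes with $A_1$, we have $\|[A,R]\|\le6$. By (12), $\|[A,P]\|\le C$. On $\ker(X\mp I)$ we have $g(X)=0$ and $Z=\pm I$, which gives the required values of $P$.

It remains to show that $\|Z-R\|\le1/4$ when $\eta$ is small enough. In that case $f(Z)=\operatorname{sgn}Z$, and $P$ is a projector.

Suppose that this fails along a sequence of runs with $\eta\to0$. We pass to the $C^*$-algebra of bounded matrix sequences modulo sequences tending to zero, and keep the same letters for the images. Only $A$, $A_0$ and $A_1$ may be unbounded and have no image. We prove that $Z=R$ in the quotient, which is a contradiction.

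*Step 1: a commutative algebra.* Since $[A',X']=\sum_jE_j[A,X]E_j$ tends to zero, $T$ is normal in the quotient. As $T=\Phi|T|$ there, $\Phi$ commutes with $|T|$. In the commutative $C^*$-algebra $\mathcal C$ that they generate,

$$
A'=|T|\operatorname{Re}\Phi,\qquad X'=|T|\operatorname{Im}\Phi,\qquad\tilde X=f(\max(|T|,\tfrac12)\operatorname{Im}\Phi).
$$

We regard elements of $\mathcal C$ as continuous functions on its spectrum.

*Step 2: $X$ and $X'$ differ only at the ends of the intervals.* For $0<\theta<1$, average $e^{isA}Xe^{-isA}$ against a rescaled Schwartz kernel of integral 1 whose Fourier transform is supported in $[-\theta,\theta]$. The result is within $C\eta/\theta$ of $X$, and only connects eigenvalues of $A$ at distance at most $\theta$. If two such eigenvalues lie in different intervals, the corresponding eigenvalues of $A'$ are within $\theta+\eta$ of $\pm1$. Therefore

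$$
\|(I-A'^2)(X-X')\|\le C(\theta+\eta/\theta),
$$

and $(I-A'^2)X=(I-A'^2)X'$ in the quotient. Because $A'$ commutes with $X'$ there, induction on the degree and polynomial approximation give

$$
(I-A'^2)h(X)=(I-A'^2)h(X')\qquad\text{for all continuous }h.\tag{13}
$$

*Step 3: $Y'=Y$ in the quotient.* The matrix $Y'$ is the average of $e^{isA_1}Ye^{-isA_1}$ over $0\le s\le2\pi$. So it suffices to show that $[A_1,Y]\to0$.

By (12), $[A,f(X)]\to0$. The matrix $\tilde X-f(X')$ commutes with $A_0$, and by step 1 its commutator with $A'$ tends to zero. Hence $[A,Y]\to0$. Since $A_1=A+S-A'$, we need $[S-A',Y]=0$ in the quotient.

There $S$ commutes with $\Phi$, and $S\operatorname{Re}\Phi=|\operatorname{Re}\Phi|$. It follows that $SA'=|A'|$. Write $Y=G+\tilde X$ with $G=f(X)-f(X')$. By (13), $A'^2G=G$, and therefore $|A'|G=G$. Thus

$$
SG=SA'^2G=A'|A'|G=A'G .
$$

So $(S-A')G=0$, and taking adjoints gives $G(S-A')=0$.

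Next, $S$ commutes with $(\operatorname{Re}\Phi)K$ for every $K\in\mathcal C$, because both products equal $|\operatorname{Re}\Phi|K$. These elements are dense among the functions in $\mathcal C$ that vanish wherever $\operatorname{Re}\Phi$ does. The function $\tilde X-\operatorname{Im}\Phi$ is of this kind, since at such points $\operatorname{Im}\Phi=\pm1$ and $\tilde X=\pm1$. Hence $S$ commutes with $\tilde X$. So does $A'$, which completes the step. In particular, $RY=|Y|$ in the quotient.

*Step 4: $Z=R$.* The function $V=\tilde X-f(X')$ in $\mathcal C$ vanishes where $|T|\ge1/2$. Since $|A'|\le|T|$, it is a multiple of $I-A'^2$ in $\mathcal C$. Write $1-g=h_++h_-$, with $h_\pm$ continuous and supported in $\pm[\frac12,\infty)$. By (13) and $|X'|\le|T|$,

$$
Vh_\pm(X)=Vh_\pm(X')=0 .
$$

As $Y=f(X)+V$, we obtain $Yh_\pm(X)=\pm h_\pm(X)$, and therefore $|Y|h_\pm(X)=h_\pm(X)$. Consequently

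$$
Rh_\pm(X)=\pm RYh_\pm(X)=\pm h_\pm(X)=f(X)h_\pm(X).
$$

Thus $(R-f(X))(I-g(X))=0$. Together with its adjoint, this gives $g(X)(R-f(X))g(X)=R-f(X)$, that is, $Z=R$. □
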